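# A Gaussian comparison theorem for empirical processes of locally dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a triangular array of random vectors in $\mathbb R^d$, $d$ fixed, whose $n$-th row is identically distributed and $\{m(n)-1\}$-dependent. Let $S_n=n(\hat F_n-F_n)$, and let $G_n$ be the centered Gaussian process with the same covariance. For any norming with $m(n)/\sigma_n\to0$ we prove that $S_n/\sigma_n$ converges weakly to a tight limit, in the supremum norm, if and only if $G_n/\sigma_n$ converges to that limit. Neither stationarity nor a bound on variances of partial sums is assumed, and the condition on $\sigma_n$ cannot be relaxed in general. We also show that $\mathbf E\|S_n\|+m(n)$ and $\mathbf E\|G_n\|+m(n)$ agree up to a factor depending only on $d$. These results answer the tightness question of Einmahl and Ruymgaart (1998) for arrays whose variance is of smaller order than $nm(n)$.

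AMS 2020 subject classifications: primary 60F17, 62G30, secondary 60G15, 62M10.

Key words and phrases: local dependence of order $m(n)$, empirical process, fluctuation inequality, generic chaining, weak convergence.

## 1 Introduction

An array $\{X_{n,i},\ 1\le i\le n\}$ of random vectors in $\mathbb R^d$ is called locally dependent of order $m(n)\ge1$ if, for all $n$ and $k$,

$$(X_{n,i})_{i\le k}\ \text{ and }\ (X_{n,i})_{i\ge k+m(n)}\ \text{ are independent.}\tag{1.1}$$

Suppose that the vectors in the $n$-th row have a common c.d.f. $F_n$. With inequalities between vectors read coordinatewise, put

$$S_n(t):=n\{\hat F_n(t)-F_n(t)\}=\sum_{i=1}^n\big(1\{X_{n,i}\le t\}-F_n(t)\big),\qquad t\in T:=[-\infty,\infty]^d .$$

For $d=1$ and $m(n)/n\to0$, Einmahl & Ruymgaart (1998, Theorem 4.1) proved that $S_n/\sqrt{n(2m(n)-1)}$ converges weakly when $F_n$ converges uniformly and the covariances converge. Their norming corresponds to the largest variance that (1.1) permits. If the variance is only of order $n\ell(n)$, with $\ell(n)=o(m(n))$, the limit is zero. Their central limit theorem covers the norming $\sqrt{n\ell(n)}$, but in their Remark 2.2 they leave open whether the empirical process is then tight.

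In this paper we give a necessary and sufficient condition. Let $G_n$ be the centered Gaussian process with the covariance of $S_n$, and let $\sigma_n>0$ satisfy

$$m(n)/\sigma_n\to0,\quad\text{as }n\to\infty.\tag{1.2}$$

We show that $S_n/\sigma_n$ is asymptotically tight if and only if $G_n/\sigma_n$ is, and that the two have the same tight weak limits (Section 4). Under (1.2), therefore, the covariance function alone decides the question. For $\sigma_n^2=n\ell(n)$, condition (1.2) reads $m(n)^2/\{n\ell(n)\}\to0$. This is weaker than the rate condition in their central limit theorem, and their weak convergence theorem is recovered by taking $\ell(n)=2m(n)-1$.

Section 2 contains tools for sums. In Section 3 we compare the suprema of $S_n$ and $G_n$ in both directions, up to a factor depending on $d$ and an additive term of order $m(n)$. Section 5 shows by examples that (1.2) is sharp, that identical distribution cannot simply be dropped, and that the conditions of their central limit theorem do not by themselves imply tightness.

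For finite dimensional distributions the problem is well understood. Improving on Berk (1973) and Romano & Wolf (2000), Janson (2021) proved a central limit theorem which, for bounded variables, needs only (1.2) and convergence of the normed variance. For empirical processes of dependent arrays, sufficient conditions of mixing, moment and entropy type are given by Drees & Rootzén (2010), Scholze & Steland (2024) and Palm & Nagler (2025). The last paper also takes the Gaussian processes with matching covariance as the object of comparison. Dedecker et al. (2026) treat a fixed strongly mixing sequence. For independent summands, Andersen et al. (1988) use a Gaussian process to dominate local oscillations of the summands, which is more than a condition on covariances.

One may also discretize $T$ and apply the high dimensional Gaussian approximations of Chang et al. (2024) or Bong et al. (2023). These require nondegeneracy and lose powers of the logarithm of the grid size. A logarithm is lost as well in the usual chaining comparison between the maximum of a bounded sum and its Gaussian counterpart; see Chernozhukov et al. (2026, Lemma C.2). Condition (1.2) leaves no room for such a loss. As far as we know, neither implication of Theorem 4.1 was available under (1.2), even for $d=1$.

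The proofs use Talagrand's generic chaining (see Talagrand (2021)) and several other known ideas. The martingale in Section 2 is that of Janson (2021). Truncation along a chain is familiar from Ossiander (1987), and the lower tail bound for nonnegative variables can be found in Maurer (2003). The recursion and telescoping in Lemma 3.4 are modelled on van Handel (2018). To these we add a partition on whose cells large jumps have small variance, a chain whose links are bounded on one side only, and the use of quantiles of the supremum in place of a concentration inequality.

Throughout, the array satisfies (1.1), its rows are identically distributed, and $d$ is fixed. The letters $C,c$ denote positive constants that depend at most on $d$ and may change from line to line. We write $\|\cdot\|$ for the supremum norm on $T$ and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. Let $F_{n,1},\dots,F_{n,d}$ be the marginals of $F_n$. By (1.1),

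$$\|S_n(s)-S_n(t)\|_2^2\le n(2m(n)-1)\rho_n(s,t),\qquad \rho_n(s,t):=\sum_{r=1}^d|F_{n,r}(s_r)-F_{n,r}(t_r)|.\tag{1.3}$$

For $\varepsilon\le1$ the space $(T,\rho_n)$ is covered by $C\varepsilon^{-d}$ balls of radius $\varepsilon$. By Dudley's entropy theorem $G_n$ has a version with bounded, uniformly $\rho_n$-continuous paths, and we always use this version. For standard facts on Gaussian processes we refer to Ledoux & Talagrand (1991).

## 2 Tail bounds and a central limit theorem

In this section $\xi_1,\dots,\xi_\nu$ are centered, square integrable and 1-dependent, that is, they satisfy (1.1) with $m(n)=2$. Put $V:=\sum_j\xi_j$ and $v:=\mathbf E|V|^2$, where $|\cdot|$ is the Euclidean norm. The results are auxiliary, and we claim neither novelty nor optimality for them. We prove them because we need bounds in terms of $v$, which may be much smaller than $\sum_j\mathbf E|\xi_j|^2$.

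The terms with odd index are mutually independent, as are those with even index, and

$$v\le3\sum_j\mathbf E|\xi_j|^2.\tag{2.1}$$

We shall twice use the following grouping. Suppose $|\xi_j|\le\beta$ and $\lambda\ge2\beta>0$. Going from left to right, cut $\{1,\dots,\nu\}$ into *runs*, closing a run as soon as its sum has $L_2$ norm at least $\lambda$. The last run may be closed earlier. Only adjacent end terms of different runs can be correlated. Hence the number $L$ of runs satisfies $v\ge(L-1)(\lambda^2-2\beta^2)$, so that

$$L\le1+2v/\lambda^2.\tag{2.2}$$

The sum over a proper initial segment of a run has $L_2$ norm below $\lambda$. The sum over a final segment therefore has $L_2$ norm at most $2\lambda+\beta$.

**Lemma 2.1.** *Let the $\xi_j$ be real valued, and let $\beta>0$, $u\ge1$.*

*(i) If $|\xi_j|\le\beta$ for all $j$, then $\mathbf P\{|V|>C(\sqrt{vu}+\beta u)\}\le e^{-u}$.*

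*(ii) If $\xi_j\ge-\beta$ for all $j$, then $\mathbf P\{V<-C(\sqrt{vu}+\beta u)\}\le e^{-u}$, and*

$$\sum_j\mathbf E(\xi_j-2\beta)_+^2\le3v.\tag{2.3}$$

**Proof.** (i) Form the runs with $\lambda=\sqrt{v/u}+2\beta$, so that $L\le3u$. Consider one run, with sum $\zeta$, and number its terms from 1. Let $\mathcal F_i$ be generated by its first $i$ terms and put $M_i:=\mathbf E(\zeta\mid\mathcal F_i)$. With terms outside the run read as zero,

$$\zeta-M_{i-1}=\xi_i-\mathbf E(\xi_i\mid\mathcal F_{i-1})+\xi_{i+1}+\sum_{j\ge i+2}\xi_j .$$

The last sum is independent of $\mathcal F_i$. Thus $\mathbf E\{(\zeta-M_{i-1})^2\mid\mathcal F_i\}\le B^2$ for all $i$, with $B=4\lambda$. The John–Nirenberg inequality (Garsia (1973, Chapter III)) states that a martingale with $M_0=0$ and this property satisfies $\mathbf E\exp(c|\zeta|/B)\le2$.

The run sums are again 1-dependent. Separating odd and even runs by the Cauchy–Schwarz inequality, we get $\mathbf E\exp\{c|V|/(2B)\}\le2^{L/2}\le e^{2u}$. Markov's inequality gives (i).

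(ii) Put $w_j:=(\xi_j-2\beta)_+$, $W:=\sum_j(w_j-\mathbf Ew_j)$ and $\alpha:=\sum_j\mathbf Ew_j^2$. With $\xi_0=\xi_{\nu+1}=0$ we have

$$\mathbf EWV=\sum_j\mathbf E\,w_j(\xi_{j-1}+\xi_j+\xi_{j+1})\ge\sum_j\mathbf E\,w_j(\xi_j-2\beta)=\alpha .$$

Since $\mathbf EW^2\le3\alpha$ by (2.1), it follows that $\alpha\le\sqrt{3\alpha v}$. This proves (2.3), and also $\|W\|_2\le3\sqrt v$.

Now $V-W$ is the sum of the centered variables $\min(\xi_j,2\beta)-\mathbf E\min(\xi_j,2\beta)$, which are bounded by $3\beta$. Its variance is at most $16v$, so (i) applies to it. For $W$, the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, gives $\mathbf Ee^{-x(w_j-\mathbf Ew_j)}\le\exp(x^2\mathbf Ew_j^2/2)$ for $x\ge0$. Separating odd and even terms yields $\mathbf Ee^{-xW}\le e^{x^2\alpha}$, whence $\mathbf P\{W<-2\sqrt{\alpha u}\}\le e^{-u}$. Using both bounds with $2u$ in place of $u$ completes the proof. ∎

**Theorem 2.1.** *Let the $\xi_j$ take values in $\mathbb R^K$ and have all coordinates bounded in absolute value by $\beta>0$. Suppose that every coordinate of $V$ has variance at most $s^2$, $s>0$, and let $W$ be centered Gaussian with the covariance of $V$. If $h$ has Lipschitz constant 1 for the maximum norm, then*

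$$|\mathbf Eh(V)-\mathbf Eh(W)|\le CK^2\beta^{1/4}s^{3/4}.\tag{2.4}$$

**Proof.** Put $b:=\beta/s$ and divide all vectors by $s\sqrt K$. Then $|\xi_j|\le b$ and $v\le1$, and we must obtain the bound $CK^{3/2}b^{1/4}$. This is trivial for $b>1/16$. Otherwise form the runs with $\lambda=b^{3/4}\ge2b$, so that $L\le3/\lambda^2$.

Delete the last term of every run. By (2.1) this changes $V$ by at most $b\sqrt{3L}\le3b/\lambda$ in $L_2$. The shortened run sums are independent. Lemma 2.1(i), applied to each coordinate, bounds their third absolute moments by $CK^{3/2}\lambda^3$. The same statements hold for a Gaussian sequence with the covariances of $(\xi_j)$, whose sum we may take as $W$.

Convolve $h$ with the normal density of covariance $\delta^2I$. This changes $h$ by at most $\delta\sqrt K$, and the new function has third derivatives bounded by $C\delta^{-2}$ in every unit direction. Replace the shortened run sums one at a time by their Gaussian counterparts. Taylor's formula gives the total error

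$$C\big(b/\lambda+\delta\sqrt K+\delta^{-2}LK^{3/2}\lambda^3\big)\le CK^{3/2}\big(b/\lambda+\delta+\lambda/\delta^2\big).$$

Take $\delta=b^{1/4}$. ∎

## 3 A two-sided fluctuation inequality

In this section $n$ is fixed and is omitted from the notation. Put $D:=\sup_{t\in T}\|S(t)\|_2$.

**Theorem 3.1.** *For every identically distributed row satisfying (1.1) we have*

$$\mathbf P\big\{\|S\|>C(\mathbf E\|G\|+D\sqrt u+mu)\big\}\le e^{-u},\qquad u\ge1,\tag{3.1}$$

*and*

$$C^{-1}(\mathbf E\|G\|+m)\le\mathbf E\|S\|+m\le C(\mathbf E\|G\|+m).\tag{3.2}$$

The proof rests on four lemmas. We may assume $D>0$, since otherwise both processes vanish. Until the end of the proof we divide $S$, $G$ and $D$ by $m$, without changing the notation. The letter $Z$ stands for either $S$ or $G$.

Split the row into consecutive blocks of length $m$, the last one possibly shorter, and put

$$Y_j(t):=\frac1m\sum_{i\text{ in block }j}1\{X_i\le t\}.$$

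The $Y_j$ are 1-dependent, take values in $[0,1]$ and are nondecreasing in each coordinate of $t$. Moreover $S=\sum_j(Y_j-\mathbf EY_j)$.

Fix a finite grid $U=U_1\times\dots\times U_d\subset T$. No constant will depend on $U$. A *box* is a set $Q=\{t\in U:\underline q\le t\le\overline q\}$ with corners $\underline q\le\overline q$ in $U$. Write $\omega_j(Q):=Y_j(\overline q)-Y_j(\underline q)$. We call $Q$ *$\varepsilon$-regular* if

$$\max_j\mathbf E\omega_j(Q)\le\varepsilon\qquad\text{and}\qquad\sum_j\mathbf E(\omega_j(Q)-\varepsilon)_+^2\le\varepsilon^2D^2.\tag{3.3}$$

Singletons are $\varepsilon$-regular, and so is every box contained in an $\varepsilon$-regular box.

**Lemma 3.1.** *For $0<\varepsilon\le1$ the grid can be partitioned into at most $C\varepsilon^{-3d}$ boxes that are $\varepsilon$-regular.*

**Proof.** Put $\delta:=\varepsilon/(3d)$ and fix a coordinate $r$. The *span* of a set of consecutive points of $U_r$, with least element $a$ and greatest element $b$, is the interval $(a,b]$.

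Let $\psi\ge0$ be a superadditive interval function, meaning that $\sum\psi(I_i)\le\psi(J)$ for disjoint $I_i\subset J$. Given $x>0$, cut a set with span $J$, from the left, into maximal pieces whose spans satisfy $\psi\le x$. The half-open intervals between the first points of successive pieces are disjoint, lie in $J$, and have $\psi>x$. So there are at most $1+\psi(J)/x$ pieces.

Apply this first to $U_r$, with $\psi$ the $r$-th marginal law and $x=\delta$. We obtain at most $2/\delta$ pieces. Let $J$ be the span of one of them. Let $\mu_j(I)$ be $1/m$ times the number of observations in block $j$ whose $r$-th coordinate lies in $I$. Then $\mu_j(J)-\mathbf E\mu_j(J)\ge-\delta$. The sum of these variables is an increment of $S$, so its variance is at most $4D^2$. By (2.3) the interval function

$$\psi(I):=\sum_j\mathbf E(\mu_j(I)-3\delta)_+^2$$

satisfies $\psi(J)\le12D^2$. It is superadditive, because $y\mapsto(y-3\delta)_+^2$ is nondecreasing and superadditive on $[0,\infty)$. Cut each piece again, with this $\psi$ and $x=\delta^2D^2$. Altogether $U_r$ is cut into at most $26\delta^{-3}$ pieces.

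Let $Q$ be a product of such pieces, with spans $I_1,\dots,I_d$, and indicate the coordinate by a superscript. Then $\omega_j(Q)\le\sum_r\mu_j^r(I_r)$. Hence $\mathbf E\omega_j(Q)\le d\delta$ and

$$\sum_j\mathbf E(\omega_j(Q)-\varepsilon)_+^2\le d\sum_r\sum_j\mathbf E(\mu_j^r(I_r)-3\delta)_+^2\le d^2\delta^2D^2 .$$

This proves (3.3). ∎

Distances and diameters in $U$ will refer to $\operatorname{dist}(s,t):=\|S(s)-S(t)\|_2=\|G(s)-G(t)\|_2$. Put $N_l:=2^{2^l}$ and

$$\gamma_k:=\inf\max_{t\in U}\sum_{l\ge k}2^{l/2}\operatorname{diam}A_l(t),\qquad k\ge0.\tag{3.4}$$

The infimum is over successively finer partitions $(\mathcal A_l)_{l\ge k}$ of $U$ with $|\mathcal A_l|\le N_l$, and $A_l(t)$ is the cell of $\mathcal A_l$ containing $t$. Clearly $\gamma_k$ is nonincreasing in $k$.

**Lemma 3.2.** *For every $k\ge0$ there is a map $\pi:U\to U$ with at most $N_k^C$ values such that, for both choices of $Z$,*

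$$\mathbf P\Big\{\max_{t\in U}|Z(t)-Z(\pi t)|>C(\gamma_k+2^{-k}D+2^k)\Big\}\le\exp(-2^k).\tag{3.5}$$

**Proof.** Choose $l^*>k$ with $N_{l^*}\ge|U|$. The infimum in (3.4) is attained by a sequence $(\mathcal A_l)$ that consists of singletons from level $l^*$ on.

Put $\varepsilon_l:=4^{-l}$. For $k\le l<l^*$ let $\mathcal Q_l$ be the common refinement of the partitions given by Lemma 3.1 for $\varepsilon_k,\dots,\varepsilon_l$. Let $\mathcal Q_{l^*}$ consist of the singletons. The boxes of $\mathcal Q_l$ are $\varepsilon_l$-regular, and $|\mathcal Q_l|\le N_l^C$. Write $Q_l(t)$ for the box containing $t$, and $\underline t_l,\overline t_l$ for its corners. Choose one point in each cell of the common refinement of $\mathcal A_l$ and $\mathcal Q_l$, and let $\pi_lt$ be the point chosen in $A_l(t)\cap Q_l(t)$. We take $\pi:=\pi_k$.

First let $Z=S$. Define

$$Y_j^l(t):=\min\{Y_j(\pi_lt),\,Y_j(\underline t_l)+\varepsilon_l\},\qquad S^l(t):=\sum_j\{Y_j^l(t)-\mathbf EY_j^l(t)\}.$$

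Then $S^{l^*}(t)=S(t)$. Since $0\le Y_j(\pi_lt)-Y_j^l(t)\le(\omega_j(Q_l(t))-\varepsilon_l)_+$, we get from (2.1) and (3.3)

$$\|S^l(t)-S(\pi_lt)\|_2\le2\varepsilon_lD.\tag{3.6}$$

Both $\pi_lt$ and $\pi_{l+1}t$ belong to $A_l(t)$, so

$$\|S^{l+1}(t)-S^l(t)\|_2\le\operatorname{diam}A_l(t)+4\varepsilon_lD.\tag{3.7}$$

The boxes are nested and $Y_j$ is monotone. Hence $Y_j^l(t)$ and $Y_j^{l+1}(t)$ both lie between $Y_j(\underline t_l)$ and $Y_j(\overline t_l)$, and the former is at most $Y_j(\underline t_l)+\varepsilon_l$. Therefore

$$-\varepsilon_l\le Y_j^{l+1}(t)-Y_j^l(t)\le\omega_j(Q_l(t)).$$

By (3.3), the centered summands of $S^{l+1}(t)-S^l(t)$ are thus bounded below by $-2\varepsilon_l$.

As $t$ varies there are at most $N_l^C$ different variables $S^{l+1}(t)-S^l(t)$. Apply Lemma 2.1(ii) to each of them, with $u=C_12^l$. There are at most $N_k^C$ variables $S^k(t)-S(\pi_kt)$, and their summands are bounded by 1. Apply Lemma 2.1(i) to these, with $u=C_12^k$. If $C_1=C_1(d)$ is large enough, the exceptional probabilities add up to at most $\frac12\exp(-2^k)$. Outside the exceptional events, (3.6) and (3.7) give, for all $t\in U$,

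$$\begin{aligned}
S(t)-S(\pi_kt)&\ge-C(2^{k/2}\varepsilon_kD+2^k)-C\sum_{l\ge k}\big\{2^{l/2}(\operatorname{diam}A_l(t)+\varepsilon_lD)+2^l\varepsilon_l\big\}\\
&\ge-C(\gamma_k+2^{-k}D+2^k).
\end{aligned}$$

For the upper bound, repeat the argument with $-Y_j$ in place of $Y_j$ and the two corners interchanged. This amounts to approximating by $\max\{Y_j(\pi_lt),Y_j(\overline t_l)-\varepsilon_l\}$.

For $Z=G$ no truncation is needed. Apply the Gaussian tail bound and the same union bound to the links $G(\pi_{l+1}t)-G(\pi_lt)$. ∎

For the converse we need a form of Sudakov's inequality inside a regular box.

**Lemma 3.3.** *There are absolute constants $c_0>0$ and $K_0\ge2$ with the following property. Let $K\ge K_0$ and $a\ge(D+1)/K$. Let $t_0,\dots,t_K$ lie in one $K^{-13}$-regular box, with $\operatorname{dist}(t_0,t_i)\le4a$ for all $i$ and $\operatorname{dist}(t_i,t_{i'})\ge a$ for $1\le i<i'\le K$. Then, for both choices of $Z$,*

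$$\mathbf P\Big\{\max_{1\le i\le K}(Z(t_i)-Z(t_0))\le c_0a\sqrt{\log K}\Big\}\le K^{-c_0}.\tag{3.8}$$

**Proof.** Let $W$ be a centered Gaussian vector in $\mathbb R^K$ with $\|W_i\|_2\le5$ and $\|W_i-W_{i'}\|_2\ge1/2$ for $i\ne i'$. Sudakov's inequality gives $\mathbf E\max_iW_i\ge4y$, where $y=c_1\sqrt{\log K}$ and $c_1>0$ is absolute. Gaussian concentration gives $\mathbf P\{\max_iW_i\le\mathbf E\max_iW_i-x\}\le e^{-x^2/50}$. Hence, for an absolute $c_2>0$,

$$\mathbf P\{\max_iW_i\le2y\}\le K^{-c_2}.\tag{3.9}$$

This settles the case $Z=G$.

For $Z=S$, put $\varepsilon:=K^{-13}$ and $V_i^*:=(S(t_i)-S(t_0))/a$. Let $\eta_{ji}$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $Y_j(t_i)-Y_j(t_0)$, and put $V_i:=a^{-1}\sum_j(\eta_{ji}-\mathbf E\eta_{ji})$. If $Q$ is the given box, then $|Y_j(t_i)-Y_j(t_0)-\eta_{ji}|\le(\omega_j(Q)-\varepsilon)_+$. By (2.1) and (3.3),

$$\|V_i^*-V_i\|_2\le2\varepsilon D/a\le2K^{-12}\le1/4 .$$

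Consequently (3.9) holds for the Gaussian vector $W$ with the covariance of $V$. The summands of $V_i$ are bounded by $2\varepsilon/a\le2K^{-12}$.

Take $K_0$ so large that $y\ge1$, and let $h(x):=\min\{1,(y+1-\max_ix_i)_+\}$. Theorem 2.1, with $s=5$, yields

$$\mathbf P\{\max_iV_i^*\le y\}\le\mathbf Eh(V)+2K^{-11}\le\mathbf Eh(W)+C/K\le K^{-c_2}+C/K .$$

This gives (3.8) for small enough $c_0$ and large enough $K_0$. ∎

**Lemma 3.4.** *There is an integer $\kappa=\kappa(d)\ge0$ with the following property. Let $k\ge0$ and $\theta>0$, and let $\mathcal A$ be a partition of $U$ into at most $N_k$ sets. Suppose that, for one of the two choices of $Z$,*

$$\mathbf P\Big\{\max_{s,t\in A}|Z(s)-Z(t)|\le\theta\Big\}>\frac12\quad\text{for every }A\in\mathcal A.\tag{3.10}$$

*Then $\gamma_{3k+\kappa}\le C\{\theta+2^{-k/2}(D+1)\}$.*

**Proof.** For $t\in A\in\mathcal A$ and $l\ge0$ define

$$R(t):=\max_{s\in A}Z(s)-Z(t),\qquad q_l(t):=\sup\big\{y:\mathbf P\{R(t)<y\}\le1/N_l\big\}.$$

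Then $\mathbf P\{R(t)<q_l(t)\}\le1/N_l$. The numbers $q_l(t)$ are nonincreasing in $l$, and they lie in $[0,\theta]$ because $R(t)\ge0$ and (3.10) holds.

Choose an absolute integer $\tau\ge1$ with $c_02^\tau\ge2$ and $N_\tau\ge K_0$, and put $K_l:=N_{l+\tau}$. Then

$$K_l^{-c_0}+K_l/N_{l+\tau+1}\le2/N_l^2\le1/N_l .\tag{3.11}$$

Suppose that $t_0,\dots,t_{K_l}$ lie in one cell of $\mathcal A$ and satisfy the assumptions of Lemma 3.3 with $K=K_l$. We have $R(t_0)=R(t_i)+Z(t_i)-Z(t_0)$ for every $i$. By (3.8) and (3.11), with probability at least $1-1/N_l$, some increment $Z(t_i)-Z(t_0)$ exceeds $c_0a\sqrt{\log K_l}$ while $R(t_i)\ge q_{l+\tau+1}(t_i)$ for all $i\ge1$. Therefore

$$q_l(t_0)\ge c_0a\sqrt{\log K_l}+\min_{i\ge1}q_{l+\tau+1}(t_i).\tag{3.12}$$

We now construct successively finer partitions $\mathcal B_l$, starting from $\mathcal B_k:=\mathcal A$. Given $\mathcal B_l$, first intersect its cells with the $K_l^{-13}$-regular boxes of Lemma 3.1. Next split the resulting sets according to the value of $\lfloor2^lq_{l+\tau+1}(t)/\theta\rfloor$. Let $H$ be one of the sets so obtained, and write $\operatorname{diam}H=4a$. There are three cases.

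(a) If $a<(D+1)/K_l$, keep $H$ as a cell of $\mathcal B_{l+1}$.

(b) If $a\ge(D+1)/K_l$ and $H$ contains $K_l$ points at mutual distances at least $a$, also keep $H$. Any $t\in H$ can serve as $t_0$ in (3.12), so

$$c_0a\sqrt{\log K_l}\le q_l(t)-q_{l+\tau+1}(t)+2^{-l}\theta,\qquad t\in H.$$

(c) Otherwise a maximal $a$-separated subset of $H$ has fewer than $K_l$ points. Split $H$ into fewer than $K_l$ cells of diameter at most $2a=\frac12\operatorname{diam}H$.

Let $B_l(t)$ be the cell of $\mathcal B_l$ containing $t$, and put $x_l(t):=2^{l/2}\operatorname{diam}B_l(t)$. Since $2^{l/2}/K_l\le2^{-l}$, in all three cases

$$x_{l+1}(t)\le2^{-1/2}x_l(t)+Cy_l(t),\tag{3.13}$$

where

$$y_l(t):=q_l(t)-q_{l+\tau+1}(t)+2^{-l}(\theta+D+1)\ge0 .$$

The quantiles telescope, so $\sum_{l\ge k}y_l(t)\le(\tau+3)\theta+2^{1-k}(D+1)$. Also $x_k(t)\le2^{k/2}\cdot2D$. Iterating (3.13) gives

$$\sum_{l\ge3k}x_l(t)\le C2^{-k}x_k(t)+C\sum_{l\ge k}y_l(t)\le C\{\theta+2^{-k/2}(D+1)\}.$$

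Step $l$ multiplies the number of cells by at most $CK_l^{39d}(2^l+1)K_l\le N_l^C$. Hence $|\mathcal B_l|\le N_{l+\kappa}$ for some $\kappa=\kappa(d)$. Use $\mathcal A_{l+\kappa}:=\mathcal B_l$, $l\ge3k$, in (3.4). The shift costs a factor $2^{\kappa/2}$. ∎

**Proof of Theorem 3.1.** Let each of $Z$ and $Z'$ be either $S$ or $G$. By Markov's inequality, Lemma 3.4 applies to $Z'$ with $k=0$, $\mathcal A=\{U\}$ and $\theta=6\mathbf E\|Z'\|+1$. Thus $\gamma_\kappa\le C(\mathbf E\|Z'\|+D+1)$.

Given $u\ge1$, let $k$ be the least integer with $k\ge\kappa$ and $2^k\ge2u$, and take $\pi$ from Lemma 3.2. Apply Lemma 2.1(i), or the Gaussian tail bound, at each value of $\pi$. Outside an event of probability at most $e^{-2u}$ we get $\max_t|Z(\pi t)|\le C(D\sqrt u+u)$. Together with (3.5) this gives

$$\mathbf P\Big\{\max_{t\in U}|Z(t)|>C(\mathbf E\|Z'\|+D\sqrt u+u)\Big\}\le e^{-u}.$$

Let $U$ increase to the set of points with rational or infinite coordinates. By right continuity the maximum increases to $\|Z\|$. This proves (3.1), and integration gives $\mathbf E\|Z\|\le C(\mathbf E\|Z'\|+D+1)$.

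It remains to bound $D$. If $D\ge2$, choose $t$ with $\|Z(t)\|_2\ge D/2\ge1$. By Lemma 2.1(i), or by normality, $\mathbf EZ(t)^4\le C\|Z(t)\|_2^4$. The Paley–Zygmund inequality then shows that, for both choices of $Z$,

$$\mathbf P\{\|Z\|\ge D/4\}\ge c\qquad\text{whenever }D\ge2.\tag{3.14}$$

Hence always $D\le C(\mathbf E\|Z'\|+1)$, and (3.2) follows on restoring the factor $m$. ∎

**Remark 3.1.** For $d=1$, Theorem 3.1 contains a local version. Given a bounded interval $(a_0,b_0]$, replace every observation outside it by $b_0+1$. The theorem then applies to $S(t)-S(a_0)$ and $G(t)-G(a_0)$, $a_0\le t\le b_0$, with $D$ the largest standard deviation of these increments. Theorem 3.1 of Einmahl & Ruymgaart (1998) involves the worst-case variance $nm\{F(b_0)-F(a_0)\}$ instead. It has an explicit constant in the exponent and a Poisson-type tail, which our inequality does not reproduce.

## 4 Weak convergence of the empirical process

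Weak convergence ($\Rightarrow$) and asymptotic tightness refer to the space $\ell^\infty(T)$ with the supremum norm, as in van der Vaart & Wellner (1996). Outer expectation is denoted by $\mathbf E^*$. Let $BL_1$ be the class of real functions on $\ell^\infty(T)$ that are bounded by 1 and have Lipschitz constant at most 1. In the following theorem $F_n$ need not be continuous and need not converge.

**Theorem 4.1.** *Let the array satisfy (1.1) and have identically distributed rows, and suppose that $m(n)/\sigma_n\to0$. Then $S_n/\sigma_n$ is asymptotically tight if and only if $G_n/\sigma_n$ is, and in that case*

$$\sup_{h\in BL_1}\big|\mathbf E^*h(S_n/\sigma_n)-\mathbf Eh(G_n/\sigma_n)\big|\to0,\quad\text{as }n\to\infty.\tag{4.1}$$

*In particular, for every tight Borel measurable random element $\mathcal G$ of $\ell^\infty(T)$,*

$$S_n/\sigma_n\Rightarrow\mathcal G\quad\text{if and only if}\quad G_n/\sigma_n\Rightarrow\mathcal G.\tag{4.2}$$

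**Proof.** Write $m$ for $m(n)$. We first pass to a finite grid. Given $n$ and $0<\delta\le n^{-3}$, choose finite sets $U_r$ containing $\pm\infty$ such that every open gap between consecutive points has $F_{n,r}$-mass at most $\delta$. Let $g_n$ round each coordinate of $t$ down to $U_r$. Then $\rho_n(t,g_nt)\le d\delta$. We take $\delta=\delta(n)$ so small that $\mathbf E\|G_n-G_n\circ g_n\|\le m$.

Two observations whose indices differ by at least $m$ are independent. Their $r$-th coordinates therefore fall in the same gap with probability at most $\delta$. Outside an event of probability at most $dn^2\delta\le d/n$, no gap contains more than $m$ observations, and then $\|S_n-S_n\circ g_n\|\le dm$. By (1.2), both rounding errors are negligible after division by $\sigma_n$.

Now suppose that $Z_n/\sigma_n$ is asymptotically tight, where $Z_n=S_n$ for all $n$ or $Z_n=G_n$ for all $n$. Let $D_n$ and $\gamma_{n,k}$ be the quantities of Section 3 for the $n$-th row and the grid just chosen, without the division by $m$. Since $\|Z_n\|/\sigma_n$ is bounded in probability, (3.14) and (1.2) show that

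$$D_n+m\le M\sigma_n\quad\text{for some }M<\infty\text{ and all large }n.\tag{4.3}$$

Fix $\eta>0$. Asymptotic tightness provides a finite partition $\mathcal A$ of $T$ such that, for large $n$, the largest oscillation of $Z_n$ over its cells exceeds $\eta\sigma_n$ with outer probability less than $1/2$ (van der Vaart & Wellner (1996, Theorem 1.5.6)). Choose $k$, independent of $n$, with

$$N_k\ge|\mathcal A|,\qquad2^{-k/2}M\le\eta,\qquad\exp(-2^k)\le\eta,$$

and put $k':=3k+\kappa$. Lemma 3.4, applied to the trace of $\mathcal A$ on the grid, gives $\gamma_{n,k'}\le C\eta\sigma_n$ for large $n$.

Let $\pi_n$ be $g_n$ followed by the map of Lemma 3.2 at level $k'$. It takes at most $K$ values, where $K$ does not depend on $n$. By (1.2) we eventually have $2^{k'}m\le\eta\sigma_n$. Lemma 3.2 applies to both processes, so for large $n$ each of the inequalities

$$\|S_n-S_n\circ\pi_n\|\le C\eta\sigma_n,\qquad\|G_n-G_n\circ\pi_n\|\le C\eta\sigma_n\tag{4.4}$$

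holds outside an event of probability at most $2\eta$.

For $h\in BL_1$, the quantity $h(x\circ\pi_n)$ is a function of at most $K$ values of $x$, with Lipschitz constant 1 for the maximum norm. Apply Theorem 2.1 to the block sums, with $\beta=m/\sigma_n$ and $s=M$. We obtain

$$\sup_{h\in BL_1}\big|\mathbf Eh(S_n\circ\pi_n/\sigma_n)-\mathbf Eh(G_n\circ\pi_n/\sigma_n)\big|\le CK^2M^{3/4}(m/\sigma_n)^{1/4}\to0 .$$

With (4.4), the limit superior of the left side of (4.1) is at most $C\eta$. As $\eta$ is arbitrary, (4.1) follows.

For compact $\mathcal K\subset\ell^\infty(T)$ and $\varepsilon>0$, the function $x\mapsto\min\{1,\varepsilon^{-1}\inf_{y\in\mathcal K}\|x-y\|\}$ is bounded and Lipschitz. Applying (4.1) to these functions transfers asymptotic tightness to the other sequence. Finally, convergence to a tight Borel limit implies asymptotic tightness, and it is equivalent to convergence of the outer expectations uniformly over $BL_1$ (van der Vaart & Wellner (1996, Sections 1.3 and 1.12)). This proves (4.2). ∎

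Every criterion for the convergence of Gaussian processes now gives a criterion for the empirical process. We state the one based on Fernique's condition.

**Corollary 4.1.** *Let the array satisfy (1.1) and have identically distributed rows, and let $F_n$ converge uniformly to a c.d.f. $F$. Suppose that, for some numbers $\ell(n)>0$ and all $s,t\in T$,*

$$\frac{m(n)^2}{n\ell(n)}\to0,\tag{4.5}$$

$$\frac{\mathbf ES_n(s)S_n(t)}{n\ell(n)}\to\Gamma(s,t)\in\mathbb R,\tag{4.6}$$

$$\|S_n(s)-S_n(t)\|_2\le\sqrt{n\ell(n)}\;\varphi(\rho_n(s,t)),\tag{4.7}$$

*where $\varphi:[0,d]\to[0,\infty)$ is nondecreasing and $\int_1^\infty\varphi(e^{-x^2})\,dx<\infty$. Then*

$$\sqrt{n/\ell(n)}\,(\hat F_n-F_n)\Rightarrow\mathcal G,\quad\text{as }n\to\infty,$$

*where $\mathcal G$ is a tight centered Gaussian process with covariance $\Gamma$. Its paths are almost surely continuous if $F$ is continuous.*

**Proof.** Put $\sigma_n:=\sqrt{n\ell(n)}$. The integral condition is equivalent to $\sum_j2^{j/2}\varphi(1/N_j)<\infty$. The space $(T,\rho_n)$ has a net of radius $1/N_j$ with at most $N_j^C$ points. Gaussian chaining along these nets gives, for $k\ge1$,

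$$\mathbf E\sup_{\rho_n(s,t)\le1/N_{k+1}}|G_n(s)-G_n(t)|\le C\sigma_n\sum_{j\ge k}2^{j/2}\varphi(1/N_j).$$

Moreover $\rho_n$ converges uniformly to the totally bounded semimetric $\rho$ defined in the same way from $F$. Hence $G_n/\sigma_n$ is asymptotically uniformly $\rho$-equicontinuous in probability. Its finite dimensional distributions converge by (4.6). Thus $G_n/\sigma_n\Rightarrow\mathcal G$, where $\mathcal G$ has uniformly $\rho$-continuous paths. Now apply Theorem 4.1. ∎

**Remark 4.1.** Take $d=1$ and $\ell(n)=2m(n)-1$. Then (4.5) means $m(n)/n\to0$, and (4.7) holds with $\varphi(x)=\sqrt x$ by (1.3). Conditions (4.1) and (4.2) of Einmahl & Ruymgaart (1998) imply our (4.6). Since convergence for the supremum norm implies convergence for the Skorokhod topology, the corollary contains their Theorem 4.1.

**Remark 4.2.** For $1\le\ell\le2m$, their central limit theorem requires $\{m^2/(n\ell)\}(m/\ell)^{2/\delta}\to0$ for some $\delta>0$, together with a variance bound for every stretch of consecutive observations. That rate condition implies (4.5). Conditions (4.6) and (4.7) concern only sums over the whole row.

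## 5 Some applications and examples

*A. Weak pairwise dependence.* Let $r_n(i,j)$ be the maximal correlation of $X_{n,i}$ and $X_{n,j}$, with $r_n(i,i)=1$, and put $\ell(n):=\max_i\sum_jr_n(i,j)$. For bounded $f$ we have

$$\mathbf{Var}\sum_if(X_{n,i})\le n\ell(n)\,\mathbf{Var}f(X_{n,1}).$$

So (4.7) holds with $\varphi(x)=\sqrt x$.

In particular, suppose that the rows are also pairwise independent and that $F_n\to F$ uniformly. Then $\ell(n)=1$ and $\Gamma(s,t)=F(s\wedge t)-F(s)F(t)$. Hence $\sqrt n(\hat F_n-F_n)$ converges to the $F$-Brownian bridge whenever $m(n)=o(\sqrt n)$.

*B. The rate condition is sharp.* Let $d=1$, $m\to\infty$, $m/n\to0$ and $1\le\ell\le m$. Form $\lfloor n/m\rfloor$ independent blocks of length $m$. With probability $p:=\ell/m$ a block consists of $m$ copies of one uniform variable on $[0,1]$. Otherwise it consists of independent uniform variables, one from each interval $((i-1)/m,i/m]$, in random order. Fill the remaining places with independent uniform variables. All observations are uniform on $[0,1]$, and (1.1) holds.

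Write $S_n=S_n'+S_n''$, where $S_n'$ is the contribution of the blocks of the first kind. The two processes are centered and uncorrelated. For $s,t\in[0,1]$,

$$\mathbf ES_n'(s)S_n'(t)=\lfloor n/m\rfloor m\ell\,(s\wedge t-st),$$

$$\mathbf{Var}\,S_n''(t)\le n/m+m=o(n\ell),\qquad\mathbf{Var}\{S_n''(t)-S_n''(s)\}\le n|t-s|.$$

Thus (4.6) and (4.7) hold, with $\varphi(x)=\sqrt{2x}$. By the proof of Corollary 4.1, $G_n/\sqrt{n\ell}$ converges to the Brownian bridge. Under (4.5) so does $S_n/\sqrt{n\ell}$.

If (4.5) fails, then $n\ell/m^2\le M<\infty$ along a subsequence, and there $p\le Mm/n\to0$. Along this subsequence the probability that no block is of the first kind is eventually at least $e^{-2M}$. Every limit law of $S_n(1/2)/\sqrt{n\ell}$ along it therefore has an atom at zero. So for this array, (4.5) is necessary and sufficient for convergence to the Brownian bridge.

*C. Tightness can fail.* Let $d=1$, $n=K^{10}$, $m=K^2$ and $\ell=\log K$, for integers $K\ge3$. In each of $n/m$ independent blocks, draw independently one uniform point from each interval $((i-1)/K,i/K]$. Repeat each point $K$ times and arrange the $m$ values in random order. Then $G_n/\sqrt n$ consists of $K$ independent Brownian bridges, one on each of these intervals.

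Consider the sum of the indicators $1\{X_{n,i}\le t\}$ over $r$ places in one block. Given the points drawn, its variance is at most $r/4$. Its conditional mean has variance at most $r^2/(4K^2)\le r/4$. Furthermore $m^3/n\to0$. Hence every fixed linear combination of the centered indicators satisfies conditions (2.1)–(2.4) of Einmahl & Ruymgaart (1998), with $\delta=2$ and limiting variance zero. The finite dimensional distributions of $S_n/\sqrt{n\ell}$ and of $G_n/\sqrt{n\ell}$ converge to zero.

At the midpoints of the intervals, however, the values of $G_n/\sqrt{n\ell}$ are $K$ independent normal variables with variance $1/(4\log K)$. Their maximum tends to $1/\sqrt2$ in probability. Thus $G_n/\sqrt{n\ell}$ is not asymptotically tight, and by Theorem 4.1 neither is $S_n/\sqrt{n\ell}$. Appending an independent row from B, with the same $n$, $m$ and $\ell$, gives an example with nondegenerate finite dimensional limits.

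For the array constructed here we also have

$$\frac{\mathbf{Var}\{S_n(t)-S_n(s)\}}{n\ell}\le\frac{\min(Kx,1)}{\log K}\le\frac3{\log(e/x)},\qquad x=|t-s|\in(0,1].$$

The last step follows by treating $x\ge K^{-2}$ and $x<K^{-2}$ separately. Corollary 4.1 allows $\varphi(x)=C\{\log(e/x)\}^{-\alpha}$ for every $\alpha>1/2$, and this example shows that it cannot allow $\alpha=1/2$.

*D. Unequal distributions.* Let $d=1$, $m=1$ and $n=K^2$. Split $n$ independent variables into $K$ groups of size $K$. Let those in group $i$ take the value $2i$ with probability $1/K$ and the value $2i+1$ otherwise. Define $S_n$ by centering each indicator at its own mean.

Then $\|S_n\|$ is the largest absolute value of $K$ independent centered binomial $(K,1/K)$ variables, which is of order $\log K/\log\log K$ in probability. The supremum of the corresponding Gaussian process is of order $\sqrt{\log K}$. For $\sigma_n=(\log K)^{3/4}$, condition (1.2) holds and $G_n/\sigma_n\Rightarrow0$, while $\|S_n\|/\sigma_n\to\infty$ in probability. Some assumption relating the distributions within a row is therefore needed in Theorems 3.1 and 4.1.
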